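# A Collision Criterion for Likelihood Based Watermark Detection Under Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Next token probabilities (NTPs) yield a likelihood ratio test for watermarks in unedited text. Li, Li and Zhang (2025) asked whether detection can be optimal once the text has been attacked. We model an attack as an arbitrary family, or distribution, of hidden alignments between tokens and keys. We assume that the token–key comparisons are conditionally independent with known laws. In our model this holds for substitutions, and for all edits when keys depend on both the position and a non-repeating context.

We prove that the optimal power is determined by a collision energy of two independent alignments, up to a constant factor in the signal strength of each token. For exponential minimum sampling with known NTP distributions the factor is 36, whatever the text length, the NTPs and the attack. Thus the second moment method, with an optimized prior, is tight up to a constant. The same theorem locates the detection threshold of every subgraph planted in an Erdős–Rényi graph up to a constant factor.

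For independent edits at bounded rates, the criterion becomes an explicit recursion in an arbitrary NTP sequence. For memoryless models with position-only keys, where the independence assumption can fail, we determine the evidence per token under these edits up to constants.

## 1 INTRODUCTION

A watermark lets the provider of a large language model (LLM) recognize its output by testing for dependence between a text and a secret key sequence. Li, Li and Zhang (2025) showed that this test becomes much stronger when each token is weighted by its NTP, especially for short texts.

Published text has usually been edited. Substitutions hide which tokens carry a signal, while insertions and deletions hide which key belongs to which token. Li, Li and Zhang scan over blocks of the text and the key, and give a sufficient condition for the scan to succeed. They leave open the definition of an attack model and the existence of an optimal test under attack.

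Once a model is fixed, an optimal test exists by the Neyman–Pearson lemma and the minimax theorem. The difficulty is to say when it has power, because its statistic sums over exponentially many overlapping alignments. The standard tool is the second moment of this sum, which depends only on how two alignments collide. A small second moment proves that detection is impossible. A large one proves nothing by itself, since it may come from rare keys.

We prove the missing direction for independent token–key comparisons that satisfy a regularity condition. If the second moment remains large for every prior on the alignments, after each token's strength is divided by a constant, then detection is possible. The attack needs no geometric structure or symmetry, and no logarithmic factor is lost.

### 1.1 Related Works and Contributions

We use the exponential minimum sampling (EMS) of Aaronson (2023). Kuditipudi et al. (2024) align text and key by an edit distance, and Li, Liu and Li (2025) use NTP-weighted scans for segmentation. These works do not give matching impossibility results under attack. Li et al. (2024) and Blanchet et al. (2026) find optimal boundaries in sparse mixture models, in which the key attached to a token is not hidden. Lattimore (2026) gives nearly optimal rates for unedited text with i.i.d. NTP distributions.

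Detection with a hidden alignment is a combinatorial testing problem (Arias-Castro et al., 2008; Addario-Berry et al., 2010). The second moment method and the device of conditioning its prior are classical (Ingster and Suslina, 2003; Perry et al., 2018). Matching tests have been constructed for many particular structures. Elimelech and Huleihel (2025) treat arbitrary planted subgraphs, with tight results in the dense regime and for broad families in sparse regimes. Planting and second moments also give general results on *containing* a structure (Mossel et al., 2022). We know of no earlier constant-factor characterization of *detection* for arbitrary families.

Our main proof uses matrix scaling (Sinkhorn, 1964) and reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). Self-couplings of a prior also appear in Liu's (2025) treatment of Gaussian suprema. Under independent edits, the likelihood ratio is a directed polymer partition function. The weak-signal case of Theorem 4 parallels the free energy bounds of Lacoin (2010), and the reweighting in its upper bound follows Morita (1964).

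Our contributions are as follows.

- For independent, regular comparisons, we characterize optimal detection under every worst-case or random alignment attack, up to a constant in the token strengths (Theorems 1 and 2).
- Under the same assumptions, we evaluate the criterion for independent edits and an arbitrary NTP sequence (Theorem 3).
- For memoryless models with position-only keys, we find the evidence rate under independent edits up to constants (Theorem 4). In one example, edits turn the benefit of knowing the NTPs from a logarithmic saving in text length into a quadratic one.

Section 2 defines the model. Section 3 presents the general results, Section 4 treats independent edits, and Section 5 gives examples. Section 6 discusses limitations. Proofs are in the Supplementary Materials.

## 2 WATERMARK DETECTION UNDER ATTACK

### 2.1 Problem Setups

An EMS key $\xi$ has one independent $\mathrm{Unif}[0,1]$ coordinate for each token of the vocabulary. Given an NTP distribution $\mu$, the decoder returns
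$$\Gamma(\xi,\mu)=\arg\min_k\{-\log\xi(k)\}/\mu(k),$$
which has law $\mu$. Let $\widetilde y_{1:m}$ be the published text, $\mu_i$ the NTP distribution at position $i$, and $p_i=\mu_i(\widetilde y_i)>0$.

Write $\xi_j^{(i)}$ for the key that index $j$ supplies at published position $i$. With *position-only keys*, $\xi_j^{(i)}=\xi_j$. If keys are also derived from the recent context, then $\xi_j^{(i)}$ depends on the tokens preceding $i$.

An attack is described by a hidden variable $x$ in a finite set $\mathcal X$. It determines an *alignment* $E_x$, a partial matching of positions to key indices.

- If $(i,j)\in E_x$, then $\widetilde y_i=\Gamma(\xi_j^{(i)},\mu_i)$.
- Unmatched tokens are produced without the keys.
- Deleted tokens use up key indices and are assumed not to affect later NTPs.

This extends the substitution attack of Li, Li and Zhang (2025, Section 5.2), in which generation continues from the edited prefix.

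### 2.2 Token–Key Comparisons

We call a pair $e=(i,j)$ that occurs in some alignment a *cell*. Let $U_e$ be the part of $\xi_j^{(i)}$ that the detector reads. Except in Theorem 4, all probabilities are conditional on the text and the detector's NTP information.

**Assumption 1.** Under the null law $P_0$, the $U_e$ are independent. Under alignment $x$, their law $P_x$ has density $\prod_{e\in E_x}L_e(U_e)$ with respect to $P_0$, where each $L_e$ is a known density.

In the model above, the probability of the text given the keys is a product over matched cells. Hence Assumption 1 holds whenever different cells read independent key variables. This covers three situations:

1. Keys are position-only and the attack makes only substitutions.
2. Keys are independent across pairs (index, context), and no context repeats in the text.
3. Keys are position-only, and positions that can receive the same index have NTP distributions with disjoint supports.

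Define the *strength* of a cell as $\chi_e=\mathbb E_0(L_e-1)^2$. For $r\in(0,1]$, call the cell *$r$-regular* if
$$(\mathbb E_0\sqrt{L_e})^{-2}\ge 1+r\chi_e. \tag{1}$$

**Lemma 1.** Consider a cell at position $i$.

(i) If the detector knows $\mu_i$ and reads the key on its support, then $\chi_e=(1-p_i)/p_i$ and the cell is $1$-regular.

(ii) If it knows $p_i$ and reads only the coordinate of $\widetilde y_i$, as in Li, Li and Zhang (2025), then $\chi_e=(1-p_i)^2/\{p_i(2-p_i)\}$ and the cell is $1/4$-regular.

(iii) Any cell with $L_e\le B$ is $(1+\sqrt B)^{-2}$-regular.

## 3 METHODOLOGY

Throughout this section, Assumption 1 holds, every cell is $r$-regular, and
$$c=r^2/36.$$
The sets $E_x$ may be arbitrary sets of cells.

### 3.1 Likelihood Ratio Test and Collision Energy

For a distribution $\nu$ on $\mathcal X$, let $P_\nu=\sum_x\nu(x)P_x$ and $L_\nu=dP_\nu/dP_0$. The test that rejects when $L_\nu>1/\alpha$ has level $\alpha$ by Markov's inequality. Define
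$$K_t(x,x')=\prod_{e\in E_x\cap E_{x'}}(1+t\chi_e),\qquad \mathcal E_t(\nu)=\sum_{x,x'}\nu(x)\nu(x')K_t(x,x').$$
We call $\mathcal E_t$ the *collision energy*. It involves only the strengths and the attack, and $\mathcal E_1(\nu)=\mathbb E_0L_\nu^2$.

### 3.2 Worst-Case Attacks

Let $\beta^*(\alpha)$ be the smallest Type II error, in the worst case over $x\in\mathcal X$, of a level-$\alpha$ test. Put $\mathcal C(t)=\min_\nu\mathcal E_t(\nu)$.

**Theorem 1.** Under Assumption 1 with $r$-regular cells, every attack family and every $\alpha\in(0,1)$ satisfy
$$1-\{\alpha\,\mathcal C(1)\}^{1/2}\ \le\ \beta^*(\alpha)\ \le\ \{\alpha\,\mathcal C(c)\}^{-1/3}.$$

The left inequality is the classical second moment bound, and the right one is our main result. For a fixed power, the smallest attainable significance level therefore lies between constant multiples of $1/\mathcal C(1)$ and $1/\mathcal C(c)$.

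**Remark 1.** The left inequality does not need regularity. Every unbiased decoder has $L_e\le1/p_i$, and so $\chi_e\le(1-p_i)/p_i$. With the strengths of Lemma 1(i), the left inequality thus applies to every unbiased decoder that satisfies Assumption 1.

The theorem also applies outside watermarking.

**Corollary 1.** (i) Consider testing $G(n,q)$ against its union with a uniformly random copy of a graph $H$. Let $N$ be the number of edges shared by two independent copies, and put $M(t)=\mathbb E\{1+t(1-q)/q\}^{N}$. Along any sequence of such problems, both errors can be made to vanish if $M(1/36)\to\infty$. They cannot if $M(1)$ is bounded.

(ii) Consider testing $N(0,I)$ against $\{N(\theta\mathbf 1_S,I):S\in\mathcal S\}$ for any finite family $\mathcal S$ of sets. Put $M(\theta)=\min_\nu\mathbb E_{\nu\otimes\nu}e^{\theta^2|S\cap S'|}$. Then
$$1-\{\alpha M(\theta)\}^{1/2}\le\beta^*(\alpha)\le\{\alpha M(\theta/24)\}^{-1/3}.$$

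### 3.3 Random Attacks

Now let $x$ have law $\pi$ given the text. The *evidence* $D_\pi=\mathrm{KL}(P_\pi\|P_0)$ is the expected log-likelihood ratio of watermarked text. Define
$$S_\pi(t)=\min_\nu\{\log\mathcal E_t(\nu)+2\,\mathrm{KL}(\pi\|\nu)\},\qquad \mathcal C_\beta(t)=\min_{\nu\le\pi/\beta}\mathcal E_t(\nu),$$
where $\nu$ ranges over distributions on the support of $\pi$. Both quantities discount rare alignments that would otherwise dominate the energy.

**Theorem 2.** Under Assumption 1 with $r$-regular cells, the following hold for every $\pi$.

(i) $S_\pi(c)\le D_\pi\le S_\pi(1)$.

(ii) For each $\beta\in(0,1]$, every level-$\alpha$ test has Type II error at least $\beta\,[1-\{\alpha\,\mathcal C_\beta(1)\}^{1/2}]$.

(iii) If $\mathcal C_{\beta/2}(c)>18/(\alpha^2\beta^6)$, the test $L_\pi>1/\alpha$ has Type II error less than $\beta$.

Along a sequence of problems, both errors can therefore vanish if $\mathcal C_\beta(c)\to\infty$ for every $\beta$, and only if $\mathcal C_\beta(1)\to\infty$ for every $\beta$.

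Both theorems rest on a lower-tail bound for a regularized likelihood ratio. For a set $B$ of cells, write
$$L_B^{(\sigma)}=\prod_{e\in B}(1-\sigma+\sigma L_e).$$

**Lemma 2.** Let $Z_\pi=\sum_x\pi(x)L_{E_x}^{(r/12)}$. Then $\mathbb E_0Z_\pi=1$ and
$$-2\sum_x\pi(x)\log\mathbb E_x\big[Z_\pi^{-1/2}\big]\ \ge\ S_\pi(c).$$

The proof compares the true alignment with a second one, drawn from a suitably scaled collision kernel. Shared cells raise $Z_\pi$, while the other cells of the second alignment add noise. For this particular coupling, the entropy cost of the noise is bounded by a weighted count of the shared cells. A constant increase in strength pays for it.

## 4 INDEPENDENT EDITS

Fix $0<\delta\le1/4$. At each published position, independently, two independent choices are made.

- One original token is deleted with probability $\delta$.
- The published token is an insertion with probability $\iota\le\delta$, a substitution with some fixed probability at most $1/4$, and otherwise is kept.

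The key pointer starts at $X_0=0$ and moves by
$$X_i-X_{i-1}=\mathbf 1\{\text{deletion at }i\}+\mathbf 1\{\text{no insertion at }i\}.$$
If $R$ is the set of kept positions, the alignment is $\{(i,X_i):i\in R\}$. The forward algorithm computes $L_\pi$ from $O(m^2)$ cells (cf. Davey and MacKay, 2001).

### 4.1 Arbitrary NTP Sequences

Let $\chi_i$ be the common strength of the cells at position $i$. With $i_0=0$, define
$$G_R(t)=\sum_{\{i_1<\dots<i_k\}\subseteq R}\ \prod_{l=1}^k\frac{t\chi_{i_l}}{\sqrt{1+\delta(i_l-i_{l-1})}},$$
where the empty set contributes $1$. Equivalently, $G_R(t)=\sum_{i=0}^m z_i$, where
$$z_0=1,\qquad z_i=\mathbf 1\{i\in R\}\,t\chi_i\sum_{h<i}\frac{z_h}{\sqrt{1+\delta(i-h)}}.$$

**Theorem 3.** Suppose that Assumption 1 holds with $r$-regular cells, and that the edits above are independent of the published text. For every sequence $\chi_{1:m}$,
$$\mathbb E\log G_R(e^{-8}c)\ \le\ D_\pi\ \le\ \mathbb E\log G_R(2).$$

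The edits are independent of the text when, for instance, inserted and substituted tokens are sampled from $\mu_i$. No stationarity of the NTPs is required.

### 4.2 Position-Only Keys

With position-only keys, insertions and deletions make different positions compete for the same key, so Assumption 1 can fail. We treat this case for memoryless models.

Let $(\xi_j,w_j)$ be i.i.d., where $w_j$ consists of the $j$th original token and whatever NTP information the detector has about it. Let $L(\xi,w)$ be their joint density relative to the product of the marginals, and let $\chi(w)$ be the strength of $L(\cdot,w)$. The detector sees $\widetilde w_i=w_{X_i}$ for $i\in R$, and an independent copy of $w_1$ otherwise. The evidence is now the mutual information $D_m=I(\xi;\widetilde w_{1:m})$.

**Theorem 4.** In this memoryless model, suppose that every $L(\cdot,w)$ is $r$-regular and that $0<\mathbb E\log\{1+\chi(w_1)\}<\infty$. Let $F$ be the unique positive solution of
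$$F=\mathbb E\log\left\{1+\chi(w_1)\sqrt{\frac{F}{F+\delta}}\right\}. \tag{2}$$
There is an absolute constant $c_0>0$ such that, for all $m$,
$$c_0r^4Fm\ \le\ D_m\ \le\ 145Fm+\log2.$$

## 5 EXAMPLES

**Example 1 (the arrangement of the NTPs matters).** As in Example 1 of Li, Li and Zhang (2025), let $k=\lceil\log m\rceil$ tokens have $p_i=1/\log m$, and let all others have $p_i=1$. Without an attack, the evidence is of order $\log m\log\log m$ wherever these tokens lie. Now apply Theorem 3 with $\delta$ fixed and $\chi\asymp\log m$.

If the informative tokens lie at multiples of $g=\lfloor m/k\rfloor$, then $D_\pi\le2k\chi/\sqrt{\delta g}\to0$. By Pinsker's inequality, every test is asymptotically powerless.

If they are consecutive, the term of $G_R$ that contains all the kept ones gives
$$D_\pi\ge(k/2)\log(e^{-8}c\chi)-O(\log m).$$
The evidence then has the same order as without an attack.

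**Example 2 (NTPs are worth more under attack).** In Theorem 4, let each NTP distribution be $(p,1-p)$ or $(1-p,p)$ with equal probability, where $p\le e^{-2}$.

A detector that knows the NTPs has $\chi=(1-p)/p$ with probability $p$. At $F_0=(p/2)\log(1/p)$, the square root in (2) is at least $\sqrt p$, so the right side is at least $F_0$. The right side never exceeds the binary entropy of $p$. Hence $F\asymp p\log(1/p)$, uniformly in $\delta$.

For a detector without the NTPs, $L$ takes the values $2,1,0$ with null probabilities $p,1-2p,p$. Thus $\chi=2p$, Lemma 1(iii) applies, and $F\asymp p^2/(p+\delta)$.

When $\delta\le p$, the NTPs save a factor of order $\log(1/p)$ in text length. For fixed $\delta$, they reduce the length needed per unit of evidence from order $p^{-2}$ to order $1/\{p\log(1/p)\}$.

## 6 DISCUSSION

Under Assumption 1, optimal detection against any alignment attack reduces to a calculation about two alignments. We have not optimized the constants.

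Theorems 1–3 do not cover dependent comparisons, and Theorem 4 handles them only for memoryless models. All results assume that the comparison laws are correctly specified and that the attacker does not see the keys. Misspecified NTPs, including those caused by edits to the context, remain to be treated.

The optimal test is efficient for independent edits. For a general worst-case family we give no efficient algorithm.

# Supplementary Materials

## A PROOFS OF THE MAIN RESULTS

We repeatedly use the variational inequality
$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f \tag{A.1}$$
and the expansion over sets $B$ of cells
$$\mathcal E_t(\nu)=\sum_B\Big(\prod_{e\in B}t\chi_e\Big)\,\nu\{x:B\subseteq E_x\}^2. \tag{A.2}$$
Lemmas 1 and 2 are proved last, independently of the theorems.

***Proof of Theorem 1.*** For a level-$\alpha$ test $\psi$ with values in $[0,1]$, the Cauchy–Schwarz inequality gives
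$$\mathbb E_\nu\psi=\mathbb E_0[\psi L_\nu]\le\{\alpha\,\mathcal E_1(\nu)\}^{1/2}. \tag{A.3}$$
This proves the left inequality.

Next fix a prior $\pi$ and suppose that $b=P_\pi(L_\pi\le1/\alpha)>0$. Let $Q$ be the joint law of $(x,U)$ under $\pi$, conditioned on $L_\pi\le1/\alpha$. Its $x$-marginal $\pi'$ satisfies $\pi'\le\pi/b$. Its $U$-marginal has $P_0$-density at most $1/(\alpha b)$. By the chain rule, its conditional laws $Q_x$ satisfy
$$\sum_x\pi'(x)\,\mathrm{KL}(Q_x\|P_x)\le\log(1/b).$$

Since $\mathbb E_0Z_{\pi'}=1$, (A.1) gives $\mathbb E_Q\log Z_{\pi'}\le\log\{1/(\alpha b)\}$. For a lower bound, apply (A.1) to $Q_x$, $P_x$ and $f=-\frac12\log Z_{\pi'}$. Averaging over $\pi'$ and using Lemma 2 gives
$$\mathbb E_Q\log Z_{\pi'}\ge S_{\pi'}(c)-2\log(1/b).$$
We have shown that
$$\pi'\le\pi/b\qquad\text{and}\qquad S_{\pi'}(c)\le\log\frac1{\alpha b^3}. \tag{A.4}$$

Because $S_{\pi'}(c)\ge\log\mathcal C(c)$, it follows that $b\le\{\alpha\,\mathcal C(c)\}^{-1/3}$. Thus every prior admits a level-$\alpha$ test with at most this error. The power vectors of level-$\alpha$ tests form a compact convex subset of $\mathbb R^{\mathcal X}$. The minimax theorem therefore supplies a single test with this guarantee for every $x$. ∎

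***Proof of Theorem 2.*** (i) By (A.1), Jensen's inequality and Lemma 2,
$$D_\pi\ge\mathbb E_\pi\log Z_\pi\ge S_\pi(c).$$
For any $\nu$ with $\mathrm{KL}(\pi\|\nu)<\infty$, (A.1) and data processing give
$$D_\pi=\mathrm{KL}(P_\pi\|P_\nu)+\mathbb E_\pi\log L_\nu\le2\,\mathrm{KL}(P_\pi\|P_\nu)+\log\mathbb E_\nu L_\nu\le2\,\mathrm{KL}(\pi\|\nu)+\log\mathcal E_1(\nu).$$

(ii) If $\nu\le\pi/\beta$, the error under $\pi$ is at least $\beta$ times the error under $\nu$. Now use (A.3).

(iii) Suppose that the error is $b\ge\beta$, and take $\pi'$ from (A.4). Let $\nu$ attain $S_{\pi'}(c)$, and put $f=\nu/\pi'$ and $k=\mathrm{KL}(\pi'\|\nu)$. Since $(\log f)_+\le f/e$, we have $\mathbb E_{\pi'}(\log(1/f))_+\le k+1/e$. By Markov's inequality, the set $\{\log(1/f)\le2k+2/e\}$ has $\pi'$-mass at least $1/2$.

Let $\nu'$ be $\pi'$ conditioned on this set. Then $\nu'\le2\pi/\beta$ and $\nu'\le2e^{2k+2/e}\nu$. Using $\mathcal E_c(\nu)\ge1$,
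$$\mathcal C_{\beta/2}(c)\le\mathcal E_c(\nu')\le18e^{4k}\mathcal E_c(\nu)\le18e^{2S_{\pi'}(c)}\le\frac{18}{\alpha^2\beta^6}.$$
This contradicts the hypothesis. ∎

***Proof of Theorem 3.*** Put $v(g)=\sqrt{1+\delta g}$ and $\bar b=\mathbb EX_1$. We first record three estimates.

The characteristic function of a Bernoulli$(\delta)$ variable has squared modulus at most $e^{-3\delta s^2/\pi^2}$ for $|s|\le\pi$. Fourier inversion bounds the largest atom of $\mathrm{Bin}(g,\delta)$ by $\min\{1,(\delta g)^{-1/2}\}$, so
$$\max_zP\{\mathrm{Bin}(g,\delta)=z\}\le2/v(g). \tag{A.5}$$
A centered pointer step has absolute value at most $5/4$ and variance at most $2\delta$. Since $e^y\le1+y+y^2$ for $|y|\le5/4$,
$$\mathbb E\exp\{|X_g-g\bar b|/v(g)\}\le2e^2. \tag{A.6}$$
Finally, $\sum_{z\in\mathbb Z}e^{-|z-z_0|/v}\le3v$ for $v\ge1$ and real $z_0$. Hence every integer-valued $Y$ has entropy
$$H(Y)\le\log(3v)+\mathbb E|Y-z_0|/v. \tag{A.7}$$

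*Upper bound.* Reveal which positions are kept, inserted and substituted. By convexity, this cannot decrease the evidence. Given this information, the evidence is at most the logarithm of the second moment. By (A.5), two independent deletion patterns give the same pointer at $i_1<\dots<i_k$ with probability at most $\prod_l2/v(i_l-i_{l-1})$. By (A.2), the second moment is at most $G_R(2)$.

*Lower bound.* Let $x\sim\pi$, and let $W$ be any random subset of $E_x$ whose cells have positive strength. For any $\nu$, Jensen's inequality gives
$$\mathbb E\log\nu\{x':W\subseteq E_{x'}\}\ge\mathbb E\log\frac{\nu(x)}{P(x\mid W)}=-\mathrm{KL}(\pi\|\nu)-I(W;x).$$
Apply Jensen's inequality again, to (A.2) with the law of $W$ as weights. Since $H(W)=H(W\mid x)+I(W;x)$, we obtain
$$S_\pi(c)\ge\mathbb E\sum_{e\in W}\log(c\chi_e)+H(W\mid x)-I(W;x). \tag{A.8}$$

Set $t=e^{-8}c$. Given $x$, draw $A=\{i_1<\dots<i_k\}\subseteq R$ with probability proportional to its term in $G_R(t)$. Take $W=\{(i,X_i):i\in A\}$, and write $g_l=i_l-i_{l-1}$. Then
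$$H(W\mid x)=H(A\mid R),\qquad I(W;x)=I(A;R)+H(X_A\mid A),$$
$$\mathbb E\log G_R(t)=\mathbb E\sum_l\log\frac{t\chi_{i_l}}{v(g_l)}+H(A\mid R).$$
Thus (A.8) becomes
$$S_\pi(c)\ge\mathbb E\log G_R(t)+8\,\mathbb E|A|-I(A;R)-\Big\{H(X_A\mid A)-\mathbb E\sum_l\log v(g_l)\Big\}. \tag{A.9}$$

The indicators $R_i=\mathbf 1\{i\in R\}$ are independent with mean $s\ge1/2$. Therefore $I(A;R)\le\sum_iI(A;R_i\mid R_{-i})$.

Fix $R_{-i}$ and put $\theta=P(i\in A\mid R_i=1,R_{-i})$. The law of $A$ given $R_i=1$ and $i\notin A$ equals its law given $R_i=0$. So $\mathbf 1\{i\in A\}$ is sufficient for $R_i$. The mutual information of two binary variables is at most their squared correlation, which here is at most
$$\frac{(1-s)\theta}{1-s\theta}\le\theta\le2P(i\in A\mid R_{-i}).$$
Summing gives $I(A;R)\le2\,\mathbb E|A|$.

Apply (A.7) to each pointer increment, conditionally on $A$. The expression in braces in (A.9) is at most $\mathbb E|A|\log3+\mathbb E\Psi$, where
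$$\Psi=\sum_l|X_{i_l}-X_{i_{l-1}}-g_l\bar b|/v(g_l).$$
If $A$ and $x$ were independent, (A.6) would give $\mathbb E[e^\Psi(2e^2)^{-|A|}]\le1$. Hence (A.1) gives
$$\mathbb E\Psi\le I(A;R)+(2+\log2)\,\mathbb E|A|.$$
The negative terms in (A.9) therefore total at most $(6+\log6)\,\mathbb E|A|\le8\,\mathbb E|A|$. Theorem 2(i) completes the proof. ∎

***Proof of Theorem 4.*** Put $J(u)=\mathbb E\log\{1+u\chi(w_1)\}$. The right side of (2) is a bounded concave function of $F$ that vanishes at zero with infinite slope. So the positive root exists and is unique. Let $u=\sqrt{F/(F+\delta)}$, so that $J(u)=F$.

*Upper bound.* Let $P_0$ be the product of the laws of the keys and the published sequence. Put
$$L_x=\prod_{(i,j)\in E_x}L(\xi_j,\widetilde w_i),\qquad B=\prod_i\{1+u\chi(\widetilde w_i)\}.$$
By Jensen's inequality,
$$D_m\le mF+\log\mathbb E_{x,x'}\mathbb E_0[L_xL_{x'}/B],$$
where $x,x'$ are independent edit patterns.

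Both alignments are increasing matchings, so their union consists of shared edges and paths. Indeed, on a longer cycle both would match its smallest position to its smallest key index.

Drop the factors of $1/B$ at positions outside shared edges. Each path then integrates to one, leaf by leaf, because both marginals of $L$ equal one. Each shared edge contributes
$$\mathbb E\frac{1+\chi}{1+u\chi}\le1+\mathbb E\frac{\chi}{1+u\chi}\le1+\lambda,\qquad\lambda=\frac{J(u)}u=\sqrt{F(F+\delta)}.$$
Expand over subsets of shared positions and use (A.5). For every $\theta>0$,
$$\mathbb E(1+\lambda)^{|E_x\cap E_{x'}|}\le e^{\theta m}\sum_{k\ge0}\Big(2\lambda\sum_{g\ge1}\frac{e^{-\theta g}}{v(g)}\Big)^k.$$
The sum over $g$ is at most
$$\min\big\{1/\theta,\ \sqrt{\pi/(\delta\theta)}\big\}\le3/\sqrt{\theta(\theta+\delta)}.$$
With $\theta=144F$, the ratio of the geometric series is at most $1/2$. This proves the upper bound.

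*Lower bound.* Fix an integer $T\ge1$, put $v=v(T)$, and let $Y=(\lfloor X_{lT}/v\rfloor)_{0\le l\le m/T}$. By (A.7) with scale $1$, each increment of $Y$ has entropy at most $\log3+1+\sqrt2<4$. Since the $\widetilde w_i$ are independent,
$$D_m\ge I(\xi,Y;\widetilde w_{1:m})-H(Y)\ge\sum_iI(\xi,Y;\widetilde w_i)-4m/T. \tag{A.10}$$

Fix $i$, and extend the keys independently to all integer indices. By Chebyshev's inequality, $Y$ predicts $X_i$ to within $5v$ with probability at least $7/8$. So $Y$ determines a window of $M=\lfloor11v\rfloor$ indices such that, with probability at least $1/4$, position $i$ is kept and $X_i$ lies in the window. Call this event a hit. It is independent of $\widetilde w_i$.

Set $\rho=r/24$ and
$$Z=1-\rho+\frac\rho M\sum_{j\in\text{window}}L(\xi_j,\widetilde w_i).$$
By (A.1), $I(\xi,Y;\widetilde w_i)\ge\mathbb E\log Z$.

Condition on the edits and on $\widetilde w_i$, and put $y=\rho r\chi(\widetilde w_i)/M$. Let $N$ be the sum of $\rho\{L(\xi_j,\widetilde w_i)-1\}/M$ over the window, omitting $j=X_i$ on a hit. Then
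$$N\ge-\rho,\qquad\mathbb EN=0,\qquad\mathbb EN^2\le y/24.$$

Without a hit, $Z=1+N$. On a hit, (1) and Jensen's inequality show that the geometric mean of $L(\xi_{X_i},\widetilde w_i)$ is at least $1+r\chi$. Geometric means are superadditive, so $\mathbb E[\log Z\mid N]\ge\log(1+y+N)$.

For $a\ge1$, the bounds $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ and $\log(1-\rho)\ge-2\rho$ give
$$\mathbb E\log(a+N)\ge\log a-\min\{y/24,\,1/12\}\ge\log a-\tfrac18\log(1+y).$$
Averaging yields $I(\xi,Y;\widetilde w_i)\ge J(\kappa/v)/8$, where $\kappa=r^2/264$.

Finally, take $T=\lceil A/F\rceil$ with $A=8192/\kappa^2$. Then $v^2\le2A/u^2$ and $4/T\le4F/A$. By concavity, $J(\kappa/v)\ge\kappa F/\sqrt{2A}$. Now (A.10) gives
$$\frac{D_m}m\ge F\left(\frac{\kappa}{8\sqrt{2A}}-\frac4A\right)=\frac{\kappa^2F}{2048}.\qquad∎$$

***Proof of Corollary 1.*** (i) Take the possible edges as cells, with $L_e=\mathbf 1\{e\text{ present}\}/q$. Then $r=1$ and $\chi_e=(1-q)/q$. The energy is convex by (A.2) and invariant under vertex permutations, so the uniform prior minimizes it. Apply Theorem 1 and (A.3).

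(ii) By sufficiency, each coordinate can be replaced by $k$ independent unit-variance coordinates with alternative mean $\theta/\sqrt k$. These have $\chi=e^{\theta^2/k}-1$, and they are $r_k$-regular with $r_k=(e^{\theta^2/(4k)}-1)/\chi\to1/4$. Apply Theorem 1 and let $k\to\infty$. ∎

***Proof of Lemma 1.*** (i) Here $L_e=\mathbf 1\{\Gamma(\xi,\mu_i)=\widetilde y_i\}/p_i$, so $\mathbb E_0L_e^2=(\mathbb E_0\sqrt{L_e})^{-2}=1/p_i$.

(ii) The variable $-\log\xi(\widetilde y_i)$ is exponential, with rate $1$ under the null and rate $1/p_i$ for a matched key (Li, Li and Zhang, 2025, Lemma 1). Integration gives
$$\mathbb E_0L_e^2=\frac1{p_i(2-p_i)},\qquad(\mathbb E_0\sqrt{L_e})^{-2}=1+\frac{(1-p_i)^2}{4p_i}.$$

(iii) With $h=\mathbb E_0\sqrt{L_e}$,
$$\chi_e\le(1+\sqrt B)^2\,\mathbb E_0(\sqrt{L_e}-1)^2=(1+\sqrt B)^2\,2(1-h)\le(1+\sqrt B)^2(h^{-2}-1).\qquad∎$$

***Proof of Lemma 2.*** Restrict $\mathcal X$ to the support of $\pi$. Put $\sigma=r/6$, so that $c=\sigma^2$ and $Z_\pi=\sum_x\pi(x)L_{E_x}^{(\sigma/2)}$. Independence gives $\mathbb E_0Z_\pi=1$.

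Write $\|f\|_q=(\mathbb Ef^q)^{1/q}$. For $q=\pm1/2$, this functional is concave and superadditive on positive functions, by the reverse Minkowski inequality.

*Step 1: reverse hypercontractivity.* On a product probability space, let $\mathsf T$ apply $f\mapsto(f+\mathbb Ef)/2$ in each coordinate. We claim that every positive integrable $f$ satisfies
$$\|\mathsf Tf\|_{-1/2}\ge\|f\|_{1/2}. \tag{A.11}$$

For one coordinate, normalize so that $\mathbb Ef=1$. The function
$$\varphi(z)=\{(1+z)/2\}^{-1/2}+\sqrt z$$
is concave. Indeed, $\varphi''\le0$ is equivalent to $z^{3/2}\{(1+z)/2\}^{-5/2}\le4/3$. The left side is largest at $z=3/2$, where it is below $1.06$.

By Jensen's inequality, $\mathbb E(\mathsf Tf)^{-1/2}+\mathbb E\sqrt f\le2$. The product of these two terms is thus at most one, which is (A.11).

For several coordinates, split them into two groups. By induction and concavity,
$$\|\mathsf T_1\mathsf T_2f\|_{-1/2}\ge\big\|\,\|\mathsf T_2f\|_{1/2;1}\big\|_{-1/2;2}\ge\big\|\mathsf T_2\|f\|_{1/2;1}\big\|_{-1/2;2}\ge\|f\|_{1/2}.$$

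*Step 2: scaling the kernel.* The function
$$\nu\mapsto\log\mathcal E_c(\nu)+2\sum_x\pi(x)\log\frac{\pi(x)}{\nu(x)}$$
on positive vectors is invariant under rescaling. On the simplex it tends to infinity at the boundary, since $\mathcal E_c\ge1$ there. It therefore has a positive minimizer $\nu$, which we rescale so that $\mathcal E_c(\nu)=1$.

Its gradient vanishes, which means that $\nu(x)\sum_{x'}K_c(x,x')\nu(x')=\pi(x)$. Consequently
$$\gamma(x,x')=\nu(x)K_c(x,x')\nu(x')$$
is a probability distribution with both marginals equal to $\pi$. Moreover,
$$S_\pi(c)=\mathbb E_\gamma\log\frac{\pi(x)\pi(x')K_c(x,x')}{\gamma(x,x')}. \tag{A.12}$$

*Step 3: the gain from shared cells.* Fix $x$. For $e\in E_x$, superadditivity and (1) give, under $P_x$,
$$\|L_e^{(\sigma/2)}\|_{-1/2}\ge1-\frac\sigma2+\frac\sigma2(\mathbb E_0\sqrt{L_e})^{-2}\ge1+3c\chi_e.$$
Define two functions of the cells outside $E_x$:
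$$h_x=\sum_{x'}\pi(x')K_{3c}(x,x')L^{(\sigma)}_{E_{x'}\setminus E_x},\qquad g_x=\sum_{x'}\gamma(x'\mid x)L^{(\sigma)}_{E_{x'}\setminus E_x}.$$

Take the $(-1/2)$-norm of $Z_\pi$ over the cells in $E_x$ first. By superadditivity and independence, the result is at least $\mathsf Th_x$. The remaining cells have their null law, so (A.11) gives
$$-2\log\mathbb E_xZ_\pi^{-1/2}\ge2\log\mathbb E_0\sqrt{h_x}.$$
Since $g_x$ is a probability density, Jensen's inequality bounds the right side below by
$$\mathbb E_0[g_x\log(h_x/g_x)]-\mathbb E_0[g_x\log g_x].$$
By the log-sum inequality, the first term is at least
$$\sum_{x'}\gamma(x'\mid x)\log\frac{\pi(x')K_{3c}(x,x')}{\gamma(x'\mid x)}.$$
Average over $x\sim\pi$ and use (A.12). With $o_e=\gamma\{e\in E_x\cap E_{x'}\}$, the left side of the lemma is at least
$$S_\pi(c)+\sum_eo_e\log\frac{1+3c\chi_e}{1+c\chi_e}-\sum_x\pi(x)\,\mathbb E_0[g_x\log g_x]. \tag{A.13}$$

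*Step 4: the cost of the other cells.* Let $\mathbb Q$ be the law of $(x,x',U)$ with density
$$\nu(x)\nu(x')L_{E_x}^{(\sigma)}L_{E_{x'}}^{(\sigma)}$$
relative to counting measure and $P_0$. Its $(x,x')$-marginal is $\gamma$. Given $x$, the cells outside $E_x$ have density $g_x$.

Let $U_{-e}$ denote all cells other than $e$. The chain rule, followed by convexity of relative entropy to enlarge each conditioning to $U_{-e}$, gives
$$\sum_x\pi(x)\,\mathbb E_0[g_x\log g_x]\le\sum_e\mathbb E_{\mathbb Q}\Big[\mathbf 1\{e\notin E_x\}\,\mathrm{KL}\big(\mathbb Q(U_e\in\cdot\mid x,U_{-e})\,\|\,P_0(U_e\in\cdot)\big)\Big]. \tag{A.14}$$

Fix $e$, and define two functions of $U_{-e}$:
$$a=\sum_{x:\,e\notin E_x}\nu(x)L_{E_x}^{(\sigma)},\qquad b=\sum_{x:\,e\in E_x}\nu(x)L_{E_x\setminus\{e\}}^{(\sigma)}.$$
On the event $e\notin E_x$, the variable $U_{-e}$ has subprobability density $a(a+b)$. The conditional density of $U_e$ on this event is
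$$1+\frac{\sigma b}{a+b}(L_e-1).$$
Its relative entropy is at most its chi-square divergence, $c\chi_eb^2/(a+b)^2$. The $e$th term of (A.14) is therefore at most $c\chi_e\,\mathbb E_0b^2$.

On the other hand, the definition of $\mathbb Q$ gives $o_e=(1+c\chi_e)\,\mathbb E_0b^2$. Hence
$$\sum_x\pi(x)\,\mathbb E_0[g_x\log g_x]\le\sum_eo_eu_e,\qquad u_e=\frac{c\chi_e}{1+c\chi_e}.$$

The coefficient of $o_e$ in (A.13) is $\log(1+2u_e)$, which is at least $u_e$ because $0\le u_e\le1$. So (A.13) is at least $S_\pi(c)$. ∎
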